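# Approximating Determinant-Ratio Point Processes of Fixed Attraction Rank r Takes Θ(N^(r−1)) DPPs in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The determinant-ratio point process (DRPP) of Ishibashi, Kawashima and Hino is a continuous mixture of determinantal point processes (DPPs), and its inference algorithms rest on that representation. We determine how far the mixture can be compressed. Fix the attraction rank $r$ of the model's standard form and a total variation error $\delta\in(0,1)$. Every such DRPP on $N$ items is within $\delta$ of a mixture of $O(N^{r-1})$ DPPs, and independent latent draws supply the components. The constant depends only on $r$ and $\delta$. Conversely, some DRPPs need $\Omega(N^{r-1})$ components. This holds even if the components may be nonsymmetric DPPs of any rank with positive semidefinite symmetric part, or determinantal probabilistic generating circuits with bounded group size. We also show that, for fixed $r$, the worst-case mixing time of the model's block Gibbs sampler is $\epsilon^{-r}$ up to powers of $\log(e/\epsilon)$, where $\epsilon$ is the ridge parameter of the attraction kernel. This upper bound does not depend on $N$.

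## 1 Introduction

Determinantal point processes (DPPs) are distributions over subsets that favor diverse selections and admit exact inference (Kulesza and Taskar, 2012). They cannot make two items positively correlated. Ishibashi et al. (2026) add attraction by dividing the DPP weight by a principal minor of a second kernel $S=\epsilon I+UU^\top$, which has unit diagonal. The result is the determinant-ratio point process (DRPP). The number $r$ of columns of $U$ is its attraction rank.

Their Theorem 1 writes a DRPP as an infinite mixture of DPPs indexed by a latent variable. Their samplers move through this latent space, and their likelihood estimator averages over finitely many of its points. They give no bound on the number of points or sampler steps required. They name estimation at large subset sizes, and general lower bounds for nonsymmetric DPPs (NDPPs), among the open directions.

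In this work, we find the worst-case size of the mixture. For fixed $r$ and fixed total variation error, **order $N^{r-1}$ components suffice for every DRPP on $N$ items and are necessary for some** (Theorems 1 and 3). The upper bound has no logarithmic factor. It is uniform in $\epsilon$, the repulsion kernel and the subset size, and the estimator of Ishibashi et al. attains it when its latent draws are independent.

The lower bound uses clustered attraction with $\epsilon$ small in terms of $N$. It applies to mixtures of arbitrary DPPs, of NDPPs with positive semidefinite symmetric part, and of determinantal circuits with bounded groups. Replacing the latent components by any of these richer families therefore gains at most a constant factor in the worst case.

We also analyze the block Gibbs sampler. For fixed $r$, its mixing time is bounded independently of $N$, and its worst case is $\epsilon^{-r+o(1)}$ as $\epsilon\to0$ (Theorem 2).

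## 2 Related work

A DPP on $\Omega=\{1,\dots,N\}$ with kernel $L\succeq0$ gives $A\subseteq\Omega$ probability proportional to $\det L[A]$. Conditioning on $|A|=k$ gives a $k$-DPP. An NDPP uses the same formula with a real matrix satisfying $L+L^\top\succeq0$ (Gartrell et al., 2019).

A determinantal probabilistic generating circuit (DetPGC) partitions $\Omega$ into groups and selects groups by a DPP. It then draws a subset of each selected group independently, from an arbitrary law. SimplePGC is a finite mixture of DetPGCs (Zhang et al., 2021). Finite mixtures of ordinary DPPs were proposed by Gartrell et al. (2016).

The closest lower bounds concern a single process. Anzai and Hino (2026) bound the Kullback–Leibler error of a DPP that approximates a positively correlated law. Ishibashi et al. (2026) bound the rank of an NDPP that has a prescribed symmetric part and matches clustered pairwise interactions exactly. Our bound concerns approximation of the whole distribution by mixtures, with no restriction on rank.

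Low-rank attraction in Ising models can be handled by a Gaussian latent variable and a grid in the latent space (Koehler et al., 2022). The size of such a grid grows with the interaction strength. Our count is independent of the corresponding quantity $1/\epsilon$.

Several of our tools are standard. We use soft covering (Han and Verdú, 1993), total sensitivity (Langberg and Schulman, 2010), column pivoting (Businger and Golub, 1965) and negative dependence (Borcea et al., 2009). Our geometric lemma adapts the net-based counting argument for well-separated pair decompositions (Callahan and Kosaraju, 1995; Har-Peled and Mendel, 2006). Its exponent was suggested by face counts of tropical linear spaces (Speyer, 2008).

## 3 DRPP as Finite Mixture of DPPs

### 3.1 Definition and Latent Representation

We work with the standard form of Ishibashi et al., and write $\epsilon,r$ for their $\epsilon_S,r_S$.

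**Definition 1.** Let $K\succ0$ be an $N\times N$ matrix and let $0<\epsilon<1$. Let $U\in\mathbb R^{N\times r}$ have rows $u_i$ with $\|u_i\|^2=1-\epsilon$. A *rank-$r$ DRPP* is the law
$$P(A)\propto\frac{\det K[A]}{\det S[A]},\qquad S=\epsilon I+UU^\top .$$
Conditioning on $|A|=k$ gives a *$k$-DRPP*.

Put
$$a_i=u_i/\sqrt\epsilon,\qquad M_A=\sum_{i\in A}a_ia_i^\top,\qquad G_A=I+M_A .$$
Let $\mu$ be the DPP, or the $k$-DPP, with kernel $K/\epsilon$. Since $\det S[A]=\epsilon^{|A|}\det G_A$,
$$P(A)=\frac{\mu(A)}{Z\det G_A}$$
for a normalizing constant $Z$.

For $z\in\mathbb R^{r\times2}$ and $G\succ0$, define the Gaussian density
$$\phi_G(z)=(2\pi)^{-r}\det G\;e^{-\operatorname{tr}(z^\top Gz)/2}.$$
The latent representation of Ishibashi et al. is the joint law
$$P(A)\,\phi_{G_A}(z)=\pi(z)\,\mu_z(A),\qquad \mu_z(A)\propto\mu(A)\prod_{i\in A}e^{-\|z^\top a_i\|^2/2}. \tag{1}$$
Here $\pi$ is the marginal density of $z$. Each $\mu_z$ is a DPP, or a $k$-DPP.

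Throughout, $c$ and $C$ are positive constants that depend only on $r$ and may change between occurrences. Total variation distance is denoted by $\mathrm{TV}$.

### 3.2 Number of Components

Draw $z^1,\dots,z^T$ independently from $\pi$, and put
$$\hat P_T=\frac1T\sum_{t=1}^T\mu_{z^t}.$$
This is the held-out likelihood estimator of Ishibashi et al., with independent draws in place of Markov chain output. Its mean relative error on a subset drawn from $P$ equals $2\,\mathrm{TV}(\hat P_T,P)$.

**Theorem 1.** *Let $P$ be a rank-$r$ DRPP or $k$-DRPP on $N$ items, and let $0<\delta<1$. Then $\mathbb E\,\mathrm{TV}(\hat P_T,P)\le\delta$ under either of the following conditions.*

*(i) $T\ge C(r,\delta)\,N^{r-1}$, where $C(r,\delta)$ depends only on $r$ and $\delta$.*

*(ii) $T\ge\delta^{-2}\,4^r\binom{N+r}{r}\bigl(2+\log(2+N/r)\bigr)^r$.*

Part (i) is the sharp bound. Part (ii) is explicit and remains useful when $r$ grows.

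We compare positive definite $r\times r$ matrices in the Thompson metric
$$d(X,Y)=\min\{t\ge0: e^{-t}Y\preceq X\preceq e^tY\}.$$
The main step is that, up to bounded distance, the random matrix $G_A$ has few typical values.

**Lemma 1.** *For every rank-$r$ DRPP or $k$-DRPP there is a set $\mathcal G$ of at most $CN^{r-1}$ positive definite matrices with the following property. For every $\eta>0$,*
$$P\bigl(d(G_A,\mathcal G)>D\bigr)\le\eta ,$$
*where $D$ depends only on $r$ and $\eta$.*

The proof occupies Appendices A.1–A.4. We first partition the subsets by $r$ pivot items, which gives $O(N^r)$ cells on each of which $G_A$ stays near one matrix. Because the $a_i$ have equal length, the ellipsoids spanned by the pivots fall into only $O(N^{r-1})$ classes. Finally, the cells that behave differently from their class have small total probability.

*Proof of Theorem 1.* Let $\ell(A,z)=\mu_z(A)/P(A)=\phi_{G_A}(z)/\pi(z)$, so that $\hat P_T(A)/P(A)$ is the average of the $\ell(A,z^t)$. Split $\ell$ at a level $\Lambda\in(0,\infty]$. Bound the mean deviation of the large part by twice its mean, and that of the small part through its variance. This gives the soft covering inequality
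$$\mathbb E\,\mathrm{TV}(\hat P_T,P)\le\Pr(\ell>\Lambda)+\frac12\sqrt{\frac{\mathbb E[\ell\,\mathbf 1_{\ell\le\Lambda}]}{T}}, \tag{2}$$
where the right side refers to the joint law (1).

(i) Apply Lemma 1 with $\eta=\delta/4$. Let $\psi$ be the average of the densities $\phi_{e^{-D}G}$ over $G\in\mathcal G$. If $d(G_A,G)\le D$, then
$$\phi_{G_A}\le e^{2rD}\phi_{e^{-D}G}\le e^{2rD}|\mathcal G|\,\psi .$$
Markov's inequality gives $\Pr(\psi/\pi>4/\delta)\le\delta/4$. Hence $\Pr(\ell>\Lambda)\le\delta/2$ for $\Lambda=4e^{2rD}|\mathcal G|/\delta$. By (2), $T\ge\Lambda/\delta^2$ suffices.

(ii) Append the standard basis of $\mathbb R^r$ as $a_{N+1},\dots,a_{N+r}$, and let $A^+$ be $A$ together with these indices. For an $r$-set $B$ of indices, let $\Delta_B=\det(a_i)_{i\in B}$. Put $t_i=\|z^\top a_i\|^2/2$ and $\theta=r/(N+r)$, and define
$$\Psi(z)=(2\pi)^{-r}\sum_{|B|=r}\Delta_B^2\prod_{i\in B}\frac{e^{-t_i/2}}{t_i+\theta}.$$
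Let $s=\sum_{i\in A^+}t_i$. For $B\subseteq A^+$ we have $(2\pi)^{-r}\Delta_B^2\le\Psi e^{s/2}\prod_{i\in B}(t_i+\theta)$. By the Cauchy–Binet formula,
$$\phi_{G_A}=(2\pi)^{-r}e^{-s}\sum_{B\subseteq A^+}\Delta_B^2\le\Psi\,e^{-s/2}\frac{(s+r)^r}{r!}\le4^r\Psi .$$
Thus $\mathbb E\ell\le4^r\int\Psi$. In each term with $\Delta_B\ne0$, change variables to $(z^\top a_i)_{i\in B}$. The Jacobian is $\Delta_B^2$, so the term integrates to
$$\Bigl(\int_0^\infty\frac{e^{-t/2}}{t+\theta}\,dt\Bigr)^r\le\bigl(2+\log(1+1/\theta)\bigr)^r.$$
Now apply (2) with $\Lambda=\infty$. ∎

### 3.3 Sampling

The block Gibbs sampler (Algorithm 1 of Ishibashi et al.) moves from $A$ by drawing $z\sim\phi_{G_A}$ and then $A'\sim\mu_z$. Let $t_{\rm mix}$ be the number of steps needed to come within total variation $1/4$ of $P$ from every state.

**Theorem 2.** *Fix $r\ge1$. Let $0<\epsilon<1$ and $\lambda=\log(e/\epsilon)$.*

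*(i) Every rank-$r$ DRPP or $k$-DRPP with ridge parameter $\epsilon$ has $t_{\rm mix}\le C\epsilon^{-r}\lambda^{2r}$.*

*(ii) Some rank-$r$ DRPP with ridge parameter $\epsilon$, diagonal $K$ and $N\le C\lambda$ has $t_{\rm mix}\ge c\,\epsilon^{-r}\lambda^{-4r^2}$.*

*Proof.* See Appendix A.5. ∎

The factor $\epsilon^{-r}$ belongs to this sampler. The cells used for Lemma 1 give algorithms that avoid it, including one for the mode-finding problem raised by Ishibashi et al.

**Corollary 1.** *Fix $r$. A rank-$r$ DRPP or $k$-DRPP can be sampled exactly in an expected $N^{O(r)}$ real arithmetic operations, for any $\epsilon$. For $k\ge r$, at most $N^r$ calls to an $\alpha$-approximation for the mode of a $(k-r)$-DPP give an $\alpha(1+4^rk)^r$-approximation for the mode of the $k$-DRPP.*

*Proof.* See the end of Appendix A.2. ∎

## 4 Comparison with Mixtures of NDPPs and DetPGCs

The components in Theorem 1 differ only in their item qualities. One might hope to need far fewer by choosing their kernels freely, or by letting each component express attraction. The next theorem rules this out in the worst case.

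**Theorem 3.** *Let $r\ge2$ and $g\ge4$ be integers with $k:=2g(r-1)\le N$, and put $n=\lfloor N/k\rfloor$. For every $\eta>0$ there is a rank-$r$ DRPP $P$ on $N$ items such that*
$$\mathrm{TV}(P,Q)\ge1-\eta-\sqrt{T/n^{r-1}}$$
*for every mixture $Q$ of $T$ laws, each of which is one of the following:*

- *a DPP or NDPP of any rank, with variable or fixed size;*
- *a DetPGC whose groups have at most $g$ items.*

*Different components may use different groups. The same statement holds with $P$ a $k$-DRPP.*

*Proof.* See Appendix A.6. ∎

**Clustered attraction.** The example has $r-1$ blocks, each consisting of $n$ clusters of $2g$ items. With high probability it selects one whole cluster from each block. Every block uses one latent direction of its own, and all blocks share the last direction.

For fixed $r$ and $g$ this DRPP has $O(N)$ parameters, while SimplePGC needs $\Omega(N^{r-1})$ components to approximate it. Taking $g=4$ and $r=1+\lfloor N/16\rfloor$, error at most $\delta$ can require $(1-\delta)^2\,2^{\lfloor N/16\rfloor}$ components.

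**Corollary 2.** *Fix $0<\delta<1$. Let $T^*(N,r)$ be the least $T$ such that every rank-$r$ DRPP on $N$ items is within total variation $\delta$ of a mixture of $T$ DPPs.*

*(i) For fixed $r\ge1$, $T^*(N,r)=\Theta(N^{r-1})$.*

*(ii) If $r=r(N)\ge2$ and $N/r\to\infty$, then $\log T^*(N,r)=(1+o(1))(r-1)\log(N/r)$.*

*Both statements remain true if NDPPs and DetPGCs with bounded group size are also allowed as components.*

*Proof.* For $r\ge2$, Theorem 3 with $\eta\to0$ gives $T^*\ge(1-\delta)^2n^{r-1}$. For $r=1$ the lower bound is trivial. Theorem 1(i) gives the upper bounds when $r$ is bounded, and Theorem 1(ii) gives the upper bound in (ii) when $r\to\infty$. Passing to subsequences covers every $r(N)$. ∎

## 5 Conclusion

At fixed attraction rank and accuracy, the infinite mixture behind a DRPP can be replaced by $O(N^{r-1})$ DPPs, and the richer component families considered here cannot improve this order. The block Gibbs sampler has a mixing time independent of the number of items, with worst-case exponent $r$ in $1/\epsilon$.

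We have not optimized the dependence of the constants on $r$ and $\delta$. The sharp number of components as a joint function of $N$ and $\epsilon$ remains open. Our mixing analysis does not cover the elliptical slice sampler of Ishibashi et al.

## A Proofs of theorems

### A.1 Negative Dependence

Let $\nu$ be a DPP or $k$-DPP, possibly conditioned on an event $B\subseteq A\subseteq J$ of positive probability. Write $p_i=\nu(i\in A)$.

Borcea et al. (2009) show that such laws are strongly Rayleigh and hence *negatively associated*: increasing functions of disjoint sets of coordinates have nonpositive covariance. In particular, if all $x_i\in[0,1]$ or all $x_i\ge1$, then
$$\mathbb E_\nu\prod_{i\in A}x_i\le\exp\Bigl(\sum_ip_i(x_i-1)\Bigr). \tag{3}$$
The usual Chernoff bounds for nonnegative linear statistics follow from (3).

**Lemma 2.** *Conditioning $\nu$ on $F\subseteq A$ changes $p$ by at most $2|F|$ in $\ell_1$. Conditioning it on $A\cap F=\emptyset$ changes $p$ by at most $2\sum_{i\in F}p_i$ in $\ell_1$. Both events are assumed to have positive probability.*

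*Proof.* We have $\operatorname{Cov}(\mathbf 1_{i\in A},|A|)\ge0$. For fixed size this covariance is zero. For variable size, $\nu$ is determinantal with a marginal kernel $0\preceq R\preceq I$, and the covariance is $R_{ii}-(R^2)_{ii}\ge0$.

Condition on the items of $F$ one at a time. An inclusion cannot raise any other marginal and cannot lower $\mathbb E|A|$. So the total decrease outside $F$ is at most the total increase inside $F$, which is at most $|F|$.

An exclusion cannot lower any other marginal and cannot raise $\mathbb E|A|$. So the total increase outside $F$ is at most $\sum_{i\in F}p_i$. ∎

### A.2 Pivots and Cells

Given distinct items $i_1,\dots,i_{j-1}$, order the other items by decreasing distance of $a_i$ from $\operatorname{span}(a_{i_1},\dots,a_{i_{j-1}})$, breaking ties by index. Call this the order at stage $j$. The *pivot sequence* $(i_1,\dots,i_r)$ of a set $A$ with $|A|\ge r$ takes $i_j$ to be the first remaining item of $A$ at stage $j$.

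We consider only pivot sequences $B$ that occur with positive probability, and we also write $B$ for the underlying set. Let $J_B$ be the set of items that do not precede $i_j$ at any stage $j$. The sets with pivot sequence $B$ form the *cell*
$$\mathcal C_B=\{A:B\subseteq A\subseteq J_B\}.$$

**Lemma 3.** *(i) For $i\in J_B$ we have $a_ia_i^\top\preceq4^rG_B$.*

*(ii) For any set $A$ and integer $m\ge0$, at most $(m+1)^r$ pivot sequences $B\subseteq A$ satisfy $|A\setminus J_B|\le m$.*

*Proof.* (i) The distances of the successive pivots from the preceding spans are nonincreasing. Let $h_1,\dots,h_s$ be the positive ones, and let $f_1,\dots,f_s$ be the corresponding Gram–Schmidt unit vectors.

Every $a_i$ with $i\in J_B$ lies in the span of the $f_j$ and satisfies $|\langle a_i,f_j\rangle|\le h_j$. Write $a_i=\sum_{j\le s}x_ja_{i_j}$. Taking the inner product with $f_j$ gives $|x_j|\le1+\sum_{l>j}|x_l|$, so $|x_j|\le2^{s-j}$. By Cauchy–Schwarz, $a_ia_i^\top\preceq\|x\|^2M_B\preceq4^rG_B$.

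(ii) Items that precede $i_j$ at stage $j$ lie outside $J_B$. Given the earlier pivots, $i_j$ is therefore among the first $m+1$ remaining items of $A$. ∎

**Lemma 4.** *Let $\nu=\mu(\cdot\mid\mathcal C_B)$ and $\Sigma=\mathbb E_\nu G_A$. Then*
$$\mathbb E_\nu(\det G_A)^{-2}\le C(\det\Sigma)^{-2}, \tag{4}$$
*and for every $s\ge1$,*
$$P\bigl(d(G_A,\Sigma)>r\log s\mid\mathcal C_B\bigr)\le C/\sqrt s. \tag{5}$$

*Proof.* Both claims are invariant under congruence, so assume $G_B=I$. Then $\|a_i\|^2\le R:=4^r$ on $J_B$, and $\Sigma-I=\sum_{i\notin B}p_ia_ia_i^\top$. We use the identity
$$(\det G)^{-2}=(2\pi)^{-2r}\int_{\mathbb R^{r\times4}}e^{-\operatorname{tr}(y^\top Gy)/2}\,dy .$$

Put $x_i=\|y^\top a_i\|^2/2$. On the shell $j-1\le\|y\|_F^2<j$ we have $1+x_i\le Rj$, so
$$1-e^{-x_i}\ge\frac{x_i}{1+x_i}\ge\frac{x_i}{Rj}.$$
By (3), on this shell
$$\mathbb E_\nu e^{-\operatorname{tr}(y^\top G_Ay)/2}\le\exp\Bigl(-\frac{\|y\|_F^2}2-\frac{\operatorname{tr}(y^\top(\Sigma-I)y)}{2Rj}\Bigr)\le e^{-(j-1)/4}\exp\Bigl(-\frac{\operatorname{tr}(y^\top\Sigma y)}{2Rj}\Bigr).$$
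Integrating the last expression over all $y$ shows that the shell contributes at most $e^{-(j-1)/4}(Rj)^{2r}(\det\Sigma)^{-2}$. Summing over $j\ge1$ proves (4).

Let $Y=\Sigma^{-1/2}G_A\Sigma^{-1/2}$, so that $\mathbb E_\nu Y=I$. Convexity of $1/\det$ gives $\mathbb E_\nu(\det Y)^{-1}\ge1$. Hence the density of $P(\cdot\mid\mathcal C_B)$ with respect to $\nu$ is at most $1/\det Y$. By (4) and Cauchy–Schwarz, every event $\mathcal E$ satisfies $P(\mathcal E\mid\mathcal C_B)\le C\sqrt{\nu(\mathcal E)}$.

Markov's inequality gives $\nu(\operatorname{tr}Y>s)\le r/s$ and $\nu(\det Y<1/s)\le C/s^2$. Outside these two events, all eigenvalues of $Y$ lie in $[s^{-r},s]$. This proves (5). ∎

*Proof of Corollary 1.* Treat each set of size less than $r$ as a cell of its own, with $B=A$. By Lemma 3(i), on every cell
$$\det G_B\le\det G_A\le(1+4^r|A|)^r\det G_B .$$
Under $\mu(\cdot\mid\mathcal C_B)$, the set $A\setminus B$ is a DPP or fixed-size DPP with a Schur complement kernel. So we can compute $\mu(\mathcal C_B)$ and sample from this conditional law in polynomial time.

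To sample from $P$, choose a cell with probability proportional to $\mu(\mathcal C_B)/\det G_B$. Draw $A$ from $\mu(\cdot\mid\mathcal C_B)$ and accept it with probability $\det G_B/\det G_A\ge(1+4^rN)^{-r}$. For the mode, approximately maximize $\mu$ on every cell and return the candidate with the largest DRPP weight. ∎

### A.3 Counting Ellipsoids

We need two properties of the metric $d$. Adding the same positive semidefinite matrix to both arguments does not increase $d$. Also, a ball of radius $D$ contains at most $C(r,D)$ points at pairwise distances greater than $1$. The second property holds because closed balls are compact and congruences act transitively by isometries.

**Lemma 5.** *Let $a_1,\dots,a_N\in\mathbb R^r$ have the same length $\rho>0$. There is a set $\mathcal H$ of at most $CN^{r-1}$ positive definite matrices such that $d(G_B,\mathcal H)\le C$ whenever $|B|\le r$.*

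*Proof.* For $r=1$ there are only two matrices $G_B$. Let $r\ge2$, and put all $G_F$ with $|F|<r$ into $\mathcal H$. Now consider a set $B$ with $|B|=r$, and let $\sigma$ be the least eigenvalue of $M_B$.

*Step 1: two subsets of $B$ each nearly determine $M_B$, given $\sigma$.* We claim that there are distinct $(r-1)$-sets $F,F'\subset B$ with
$$M_B\preceq9r^3(M_F+\sigma I),\qquad M_B\preceq9r^3(M_{F'}+\sigma I). \tag{6}$$
If $\sigma\ge\rho^2/(4r)$, then $a_ia_i^\top\preceq4r\sigma I$ for all $i$, and every $(r-1)$-subset works.

Otherwise, choose a unit vector $x\in\mathbb R^B$ such that $v=\sum_{i\in B}x_ia_i$ has $\|v\|^2=\sigma$. Some coordinate has $|x_i|\ge r^{-1/2}$. Since the lengths are equal, the triangle inequality gives
$$\sum_{l\ne i}|x_l|\ge|x_i|-\sqrt\sigma/\rho\ge\frac1{2\sqrt r}.$$
So at least two indices $i$ have $|x_i|\ge1/(2r^{3/2})$. For either index, the identity $x_ia_i=v-\sum_{l\ne i}x_la_l$ gives
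$$x_i^2\,a_ia_i^\top\preceq2\sigma I+2M_{B\setminus\{i\}} .$$
This proves (6).

If $\sigma\le1$, then $G_F\preceq G_B\preceq10r^3G_F$, so $B$ is already covered. Assume from now on that $\sigma>1$.

*Step 2: the two subsets separate at scale $\sigma$.* For $(r-1)$-sets $E,E'$ and $j\in\mathbb Z$, put
$$X_E(j)=M_E+e^{-j}I,\qquad d_j(E,E')=d\bigl(X_E(j),X_{E'}(j)\bigr).$$
The pseudometrics $d_j$ are nondecreasing in $j$ and tend to $0$ as $j\to-\infty$. Also $d(X_E(j),X_E(l))\le|j-l|$.

Let $D=\log(18er^3)$ and $s=\lceil2D\rceil+6$. Choose $j$ with $e^{-j}\le\sigma<e^{1-j}$. Then $X_F(j)\preceq2G_B$, and (6) gives $G_B\preceq2M_B\preceq e^DX_F(j)$. The same holds for $F'$. Hence
$$d(G_B,X_F(j))\le D,\qquad d_j(F,F')\le2D. \tag{7}$$

Let $t=d_{j+s}(F,F')$. Since $F\cup F'=B$,
$$M_B\preceq M_F+M_{F'}\preceq(1+e^t)X_F(j+s).$$
The matrix $M_F$ is singular, so comparing least eigenvalues gives $e^{-j}\le(1+e^t)e^{-j-s}$. Thus $t\ge s-1$, and with (7),
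$$2D+4<d_{j+s}(F,F')\le2D+2s. \tag{8}$$

*Step 3: counting the separations.* Build nested families $\mathcal N_l$ of $(r-1)$-subsets of $\Omega$, independently of $B$. For very negative $l$, take a single set. Obtain $\mathcal N_l$ by extending $\mathcal N_{l-1}$ to a maximal family with pairwise $d_l$-distances greater than $1$. Every $(r-1)$-set is then within $d_l$-distance $1$ of $\mathcal N_l$.

Call a pair of distinct sets *close* if, for some $l$, both lie in $\mathcal N_l$ at $d_l$-distance at most $2D+2s+2$. Charge such a pair to a member that entered the families last. By monotonicity, the same distance bound holds at the step when that member entered. By the packing property, each set is charged at most $C$ times. So there are at most $CN^{r-1}$ close pairs.

Return to $B$. Choose $E,E'\in\mathcal N_{j+s}$ within $d_{j+s}$-distance $1$ of $F,F'$ respectively. By (7) and (8), the pair $(E,E')$ is close and
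$$d_j(E,E')\le2D+2<d_{j+s}(E,E').$$
The integer $\tau=\max\{l:d_l(E,E')\le2D+2\}$ depends only on $(E,E')$, and it lies in $[j,j+s)$. Consequently $d(G_B,X_E(\tau))\le D+1+s$. Adding one matrix $X_E(\tau)$ to $\mathcal H$ for each ordered close pair that arises completes the proof. ∎

### A.4 Proof of Lemma 1

Take $\mathcal H$ from Lemma 5, and let $C_0$ be its covering radius. Assign to each pivot sequence $B$ a matrix $H\in\mathcal H$ with $d(G_B,H)\le C_0$. Put
$$J_H=\{i:a_ia_i^\top\preceq4^re^{C_0}H\}.$$
By Lemma 3(i), $J_B\subseteq J_H$. Every $i\in J_H$ satisfies $a_ia_i^\top\preceq CG_B$.

Define three laws by successive conditioning:
$$\nu_0=\mu(\cdot\mid A\subseteq J_H),\qquad\nu_1=\nu_0(\cdot\mid B\subseteq A),\qquad\nu_2=\nu_1(\cdot\mid A\subseteq J_B).$$
Let $\Sigma_0,\Sigma_1,\Sigma_2$ be the corresponding means of $G_A$, and let $m_B=\mathbb E_{\nu_1}|A\setminus J_B|$. Note that $\nu_2=\mu(\cdot\mid\mathcal C_B)$, and that $\Sigma_0$ depends on $B$ only through $H$.

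Lemma 2 gives
$$\pm(\Sigma_1-\Sigma_0)\preceq CG_B,\qquad\pm(\Sigma_2-\Sigma_1)\preceq Cm_BG_B .$$
Since $\Sigma_1,\Sigma_2\succeq G_B$ and $d(G_B,H)\le C_0$,
$$d(\Sigma_1,H+\Sigma_0)\le C,\qquad d(\Sigma_1,\Sigma_2)\le\log(1+Cm_B). \tag{9}$$
Let $\mathcal G$ consist of $\mathcal H$ and the matrices $H+\Sigma_0$. Then $|\mathcal G|\le2|\mathcal H|$. It remains to show that cells with large $m_B$ are unlikely.

Put $\omega=\mu(B\subseteq A\subseteq J_H)/Z$. By (3), $\nu_1(A\subseteq J_B)\le e^{-m_B}$. Together with (4) and (9), this gives
$$P(\mathcal C_B)=\omega\,\nu_1(A\subseteq J_B)\,\mathbb E_{\nu_2}\frac1{\det G_A}\le C(1+m_B)^re^{-m_B}\frac{\omega}{\det\Sigma_1}.$$

We compare the cell with the larger event
$$\mathcal E_B=\{A\supseteq B:|A\setminus J_B|\le4m_B\}.$$
By Markov's inequality, with $\nu_1$-probability at least $1/2$ we have both $A\in\mathcal E_B$ and $\operatorname{tr}(\Sigma_1^{-1}G_A)\le4r$. The second condition implies $\det G_A\le4^r\det\Sigma_1$. Hence $P(\mathcal E_B)\ge c\,\omega/\det\Sigma_1$, and
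$$P(\mathcal C_B)\le C(1+m_B)^re^{-m_B}P(\mathcal E_B).$$

Fix an integer $m\ge0$. By Lemma 3(ii), any set $A$ belongs to at most $(4m+4)^r$ of the events $\mathcal E_B$ with $m\le m_B<m+1$. For every integer $m_0\ge0$ we therefore have
$$\sum_{B:\,m_B\ge m_0}P(\mathcal C_B)\le C\sum_{m\ge m_0}(m+2)^{2r}e^{-m}.$$
Choose $m_0=m_0(r,\eta)$ so that this is at most $\eta/2$. Choose $s=s(r,\eta)$ so that the right side of (5) is at most $\eta/2$. On each cell with $m_B<m_0$, (5) and (9) give
$$d(G_A,\mathcal G)\le r\log s+\log(1+Cm_0)+C$$
with conditional probability at least $1-\eta/2$. Sets of size less than $r$ are covered by $\mathcal H$. ∎

### A.5 Proof of Theorem 2

**(i)** Let $p_i=\mu(i\in A)$ and $\Sigma_J=I+\sum_{i\in J}p_ia_ia_i^\top$. Put $b=C_1\lambda$, where $C_1\ge1$ will be chosen large in terms of $r$. The constants $c,C$ below do not depend on $C_1$.

Start with $J=\Omega$. While some $i\in J$ has $a_i^\top\Sigma_J^{-1}a_i>1/b$, delete it. This multiplies $\det\Sigma_J$ by $1-p_ia_i^\top\Sigma_J^{-1}a_i\le e^{-p_i/b}$. Let $J$ now denote the final set, and put $m=\sum_{i\notin J}p_i$.

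Since $\|a_i\|^2\le1/\epsilon$, we have $\Sigma_\Omega\preceq(1+m/\epsilon)\Sigma_J$. Comparing determinants gives
$$m\le rb\log(1+m/\epsilon)\le rb\,(b+\sqrt m).$$
Thus $m\le Cb^2$, and
$$\Sigma_\Omega\preceq C(b^2/\epsilon)\,\Sigma_J. \tag{10}$$

Call $A$ *good* if $G_A\succeq\Sigma_J/(2e)$. Call $z$ *mild* if $\|z^\top a_i\|^2\le2$ for all $i\in J$. When $z\sim\phi_{G_A}$, the variable $\xi=\operatorname{tr}(z^\top G_Az)$ is chi-squared with $2r$ degrees of freedom. So $\Pr(\xi\le x)\ge cx^r$ for $x\le2$, and $\Pr(\xi>x)\le Ce^{-x/4}$.

*(a) From any state, $z$ is mild with probability at least $c\epsilon^r$. From a good state, it is mild with probability at least $1-Ce^{-cb}$.*

Indeed, $\|z^\top a_i\|^2\le\xi\,a_i^\top G_A^{-1}a_i$. This is always at most $\xi/\epsilon$. For good $A$ and $i\in J$, it is at most $2e\xi/b$.

*(b) If $z$ is mild, then $A'\sim\mu_z$ is good with probability at least $1-Ce^{-cb}$.*

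Put $x_l=e^{-\|z^\top a_l\|^2/2}$ and $f(A)=\prod_{l\in A\setminus\{i\}}x_l$. The function $f$ is decreasing and does not involve $i$. For $i\in J$, negative association therefore gives
$$\mu_z(i\in A')\ge x_i\frac{\mathbb E_\mu[\mathbf 1_{i\in A}f]}{\mathbb E_\mu f}\ge x_ip_i\ge p_i/e .$$
So the mean $\bar X$ of $X=G_{A'\cap J}$ satisfies $\bar X\succeq\Sigma_J/e$. The vectors $w_i=\bar X^{-1/2}a_i$ with $i\in J$ then have $\|w_i\|^2\le e/b$.

For a unit vector $v$, the sum $\sum_{i\in A'\cap J}\langle v,w_i\rangle^2$ has mean at most $1$ and terms at most $e/b$. By the Chernoff bound, it is within $1/(4r)$ of its mean except with probability $2e^{-cb}$. Apply this to the coordinate vectors and their normalized pairwise sums. Every entry of $\bar X^{-1/2}X\bar X^{-1/2}-I$ is then at most $1/(2r)$ in absolute value. Hence $G_{A'}\succeq X\succeq\bar X/2$, and $A'$ is good.

*(c) The transition laws from all good states dominate one common measure of mass $\beta=c(\epsilon/b^2)^r$.*

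By (10), from a good state we have $\operatorname{tr}(z^\top\Sigma_\Omega z)\le1$ with probability at least $c(\epsilon/b^2)^r$. For such $z$ we have $zz^\top\preceq\Sigma_\Omega^{-1}$. The normalizing constant of $\mu_z$ in (1) is at most $1$, so
$$\mu_z(A')\ge\mu(A')\,e^{-\operatorname{tr}(\Sigma_\Omega^{-1}G_{A'})/2}.$$
The right side does not depend on $z$. By Jensen's inequality its total mass is at least $e^{-r/2}$.

*Coupling.* Decrease the constant in $\beta$ if necessary. For large $C_1$, (a) and (b) then show that every state moves to a good state with probability at least $\beta$. They also show that a good state moves to a state that is not good with probability at most $Ce^{-cb}$.

Couple two copies of the chain so that they merge with probability at least $\beta$ whenever both are good. Let $t=\lceil4/\beta\rceil$. If they have not merged by time $2t$, then one of three events has occurred:

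- A copy never became good in the first $t$ steps. This has probability at most $2e^{-4}$.
- A copy left the good states. This has probability at most $4tCe^{-cb}$.
- All $t$ later attempts to merge failed. This has probability at most $e^{-4}$.

We have $t\le Cb^{2r}e^{rb/C_1}$. So the total is below $1/4$ once $C_1$ is large in terms of $r$. Hence $t_{\rm mix}\le2t$, which proves (i).

**(ii)** Take $K=\epsilon I$, so that $\mu$ is uniform on all subsets. Let $N=\lceil C_2\lambda\rceil$ with $C_2$ large in terms of $r$, and let $u_i$ be proportional to $(1,i,\dots,i^{r-1})$.

These integer vectors have squared length at most $N^{2r}$, and any $r$ of them have a nonzero integer determinant. Since $1+\|a_i\|^2=1/\epsilon$, every $r$-set $B$ satisfies
$$\det G_B\ge\max(1,\|a_1\|^{2r})\,N^{-2r^2}\ge(2\epsilon)^{-r}N^{-2r^2}.$$

Write $P(A)=1/(W\det G_A)$, where $W\ge2^N(1+N/\epsilon)^{-r}$. The family $\mathcal S=\{A:|A|<r\}$ contains $\emptyset$ and has at most $N^r$ members. So $1/W\le P(\mathcal S)\le N^r/W\le1/2$ for large $C_2$.

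The joint density (1) is at most $\phi_I(z)/W$. Under $\mu_z$ the items are independent, and $i$ is present with probability at most $x_i=e^{-\|z^\top a_i\|^2/2}$. The stationary flow out of $\mathcal S$ is therefore at most
$$\frac{N^r}W\sum_{|B|=r}\int\phi_I(z)\prod_{i\in B}x_i\,dz=\frac{N^r}W\sum_{|B|=r}\frac1{\det G_B}\le\frac{N^{4r^2}(2\epsilon)^r}W .$$
For any set $\mathcal S$ of stationary probability at most $1/2$, $t_{\rm mix}$ is at least $P(\mathcal S)$ divided by four times the flow out of $\mathcal S$ (Levin and Peres, 2017, Theorem 7.4). This proves (ii). ∎

### A.6 Proof of Theorem 3

We first isolate a property shared by all the permitted components.

**Lemma 6.** *For each component $Q$ permitted in Theorem 3, there are numbers $p_i\in[0,1]$ with $\sum_ip_i\le k$ such that*
$$Q(A)\le\prod_{i\in A}p_i^{1/g}\qquad\text{whenever }|A|=k.$$

*Proof.* If $Q$ gives size $k$ no mass, take $p=0$.

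Suppose $Q$ is a DPP or NDPP. Conditioning on size $k$ only increases the probabilities in question, so assume that $Q$ has fixed size $k$. Let $p$ be its marginals and let $f(x)=\sum_AQ(A)\prod_{i\in A}x_i$. Alimohammadi et al. (2021) prove that $\log f(x_1^{1/4},\dots,x_N^{1/4})$ is concave on the positive orthant.

As in Anari et al. (2022), we use the tangent inequality at the all-ones vector:
$$\log f(x_1^{1/4},\dots,x_N^{1/4})\le\tfrac14\sum_ip_i(x_i-1).$$
If $Q(A)>0$, set $x_i=1/p_i$ on $A$ and let the other coordinates tend to $0$. The right side tends to $0$. Hence $Q(A)\le\prod_{i\in A}p_i^{1/4}\le\prod_{i\in A}p_i^{1/g}$.

Suppose $Q$ is a DetPGC. The tilted law $Q_s(A)\propto s^{|A|}Q(A)$ is a DetPGC with the same groups. If the mean size under $Q$ exceeds $k$, choose $s<1$ so that the mean size under $Q_s$ equals $k$. This is possible because $Q(\emptyset)>0$. For $|A|=k$, Jensen's inequality gives
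$$Q(A)=\frac{Q_s(A)\,s^{-k}}{\mathbb E_{A'\sim Q_s}s^{-|A'|}}\le Q_s(A).$$
So we may assume that the marginals $p$ of $Q$ sum to at most $k$.

By Hadamard's inequality, the probability that a DPP selects several given groups is at most the product of their marginal probabilities. The draws inside the groups are independent. Therefore
$$Q(A)\le\prod_{\Gamma:\,\Gamma\cap A\ne\emptyset}\ \min_{i\in\Gamma\cap A}p_i\le\prod_{i\in A}p_i^{1/g},$$
where $\Gamma$ ranges over the groups. ∎

**The target law.** Label $kn$ of the items as $(j,t,y)$, with $1\le j\le r-1$, $1\le t\le2g$ and $1\le y\le n$. For $\mathbf y\in\{1,\dots,n\}^{r-1}$, let
$$A_{\mathbf y}=\{(j,t,y_j):1\le j\le r-1,\ 1\le t\le2g\}.$$
Let $P_0$ be uniform on these $n^{r-1}$ sets, each of which has size $k$.

**$P_0$ is a limit of rank-$r$ DRPPs.** Call the items with a given pair $(j,t)$ a *column*. Put the unlabeled items into the first column. A *transversal* consists of one labeled item from each column.

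For $q>1$, let $R$ have unit diagonal, entries $1-q^{-2}$ between distinct items of a column, and zeros between columns. Put $K=DRD$, where $D$ is diagonal with $D_{ii}^2=q$ on labeled items and $D_{ii}^2=1/q$ on the others. This is the standard form of Ishibashi et al. with repulsion rank $k$.

For $\theta>0$, give item $(j,t,y)$ the attraction vector $\sqrt{1-\epsilon}\,w_{j,y}$, where
$$w_{j,y}=\frac{e_j+\theta y\,e_r}{\sqrt{1+\theta^2y^2}}$$
and $e_1,\dots,e_r$ is the standard basis. The unlabeled items receive arbitrary vectors of the required length. We take three limits in turn.

1. Let $q\to\infty$. The minor $\det K[A]$ factors over the columns. A column contributes $q$ if its intersection with $A$ is a single labeled item, and $O(1)$ otherwise. So the DRPP converges to the law on transversals proportional to $1/\det G_A$.

2. Let $\epsilon\to0$. The vectors of $A_{\mathbf y}$ span $r-1$ dimensions. Any other transversal uses two values of $y$ for some $j$, so its span contains $e_r$ and equals $\mathbb R^r$. Thus $\det G_A$ has order $\epsilon^{-(r-1)}$ in the first case and $\epsilon^{-r}$ in the second. The limit is supported on the sets $A_{\mathbf y}$, with weights inversely proportional to the Gram determinant of $w_{1,y_1},\dots,w_{r-1,y_{r-1}}$.

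3. Let $\theta\to0$. All these Gram determinants tend to $1$.

Choosing $\theta$, then $\epsilon$, then $q$ gives a DRPP $P$ with $\mathrm{TV}(P,P_0)\le\eta$. The same limits apply to the $k$-DRPP.

**Small mixtures are far from $P_0$.** Let $Q'$ be a permitted component, with $p$ as in Lemma 6. Two applications of the arithmetic–geometric mean inequality give
$$\sum_{\mathbf y}\sqrt{Q'(A_{\mathbf y})}\le\prod_{j=1}^{r-1}\sum_{y=1}^n\prod_{t=1}^{2g}p_{j,t,y}^{1/(2g)}\le\prod_{j=1}^{r-1}\frac1{2g}\sum_{t,y}p_{j,t,y}\le\Bigl(\frac k{2g(r-1)}\Bigr)^{r-1}=1 .$$
For a mixture $Q=\sum_{m=1}^T\alpha_mQ_m$, it follows that
$$1-\mathrm{TV}(P_0,Q)=\sum_A\min\{P_0(A),Q(A)\}\le\sum_A\sqrt{P_0(A)Q(A)}\le n^{-(r-1)/2}\sum_{m=1}^T\sqrt{\alpha_m}\le\sqrt{\frac T{n^{r-1}}}.$$
The triangle inequality completes the proof. ∎
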